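# Only Shared Curvature Costs Communication: Optimal Sparsification for Distributed Optimization under Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safaryan, Hanzely and Richtárik showed that sparsification in distributed optimization benefits from knowing the smoothness matrices of the local losses. Their strongest guarantee, for ADIANA+, charges each node for all of its curvature. We show that, with local computation, a node needs to pay only for the curvature it shares with the rest of the system. From arbitrary smoothness matrices we define numbers $\kappa,\Gamma_1,\dots,\Gamma_n$. If node $i$ sends $\tau_i$ coordinates per round, our method SPLIT+ needs $O\big((\sqrt\kappa+\max_i\Gamma_i/\tau_i)\log\frac1\varepsilon\big)$ rounds. Up to constants, this never exceeds the ADIANA+ bound obtained from the same matrices, and it can be smaller by an unbounded factor. We prove a matching lower bound for span methods. It applies to every choice of matrices and budgets, except when our bound already amounts to a constant number of uncompressed messages per halving of the error.

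## 1 Introduction

A server and $n$ nodes cooperate to solve

$$\min_x\; F(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac{\mu_0}{2}\|x\|^2+R(x).\tag{1}$$

Node $i$ holds the loss $f_i$, and the server holds the regularizer $R$. The ridge term is optional. We count rounds and the numbers sent from the nodes to the server. Three lines of work reduce these costs.

### 1.1 Compression and acceleration

DIANA [2] removes the variance caused by compression, and ADIANA [3] accelerates it. He, Huang and Yuan [4] sharpened the analysis of ADIANA and proved a matching lower bound for independent unbiased compressors. Their results assume one smoothness constant for all nodes.

### 1.2 Matrix smoothness

Safaryan, Hanzely and Richtárik [1] adapted sparsification to local smoothness matrices, and Wang, Safaryan and Richtárik [5] extended the idea to quantization. Yue et al. [6] used common random projections to obtain, for quadratics, communication governed by the square roots of the Hessian eigenvalues. Omiya, Poirion and Takeda [7] accelerated general sketches under matrix smoothness. Sampling in proportion to the square root of curvature comes from accelerated coordinate descent [8].

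### 1.3 Local computation

Local training can be combined with compression [9], and proximal steps accelerate finite-sum methods [10]. Without compression, Giselsson and Boyd [11] showed that Peaceman–Rachford splitting converges at a rate set by the square root of a preconditioned condition number. For linear systems, projection methods have rates determined by the angles between the local data spaces [12, 13].

## 2 Measuring Shared Curvature

### 2.1 Setting

We allow $x\in\mathbb R^{d\times m}$, with the Frobenius inner product and $\|x\|_{\mathbf H}^2=\langle x,\mathbf Hx\rangle$. The unit of communication is one row. For $m=1$, the setting of [1], a row is a single coordinate. Larger $m$ describes models with several outputs.

**Assumption 1.** Each $f_i$ is differentiable, convex and bounded below. For a known nonzero $d\times d$ matrix $\mathbf L_i\succeq0$,

$$f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac12\|x-y\|^2_{\mathbf L_i}\quad\text{for all }x,y.$$

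**Assumption 2.** $R$ is proper, closed and convex. $F$ is $\mu$-strongly convex, where $\mu>0$ and $0\le\mu_0\le\mu$.

We distinguish the *smooth case*, where $R=0$, from the *composite case*, where $R$ is arbitrary. The minimizer is $x^*$, and

$$r_i=\operatorname{rank}\mathbf L_i,\qquad \mathbf A_i=\frac{\mathbf L_i}{n\mu},\qquad \mathbf A_{-i}=\sum_{l\ne i}\mathbf A_l,\qquad L=\lambda_{\max}\Big(\frac1n\sum_i\mathbf L_i\Big).$$

### 2.2 The coupling matrix

Factor $\mathbf A_i=\mathbf B_i^\top\mathbf B_i$ with $\mathbf B_i\in\mathbb R^{r_i\times d}$, and set $\mathbf J_i=\mathbf I$. In the composite case add a block $0$ for the server, with $\mathbf B_0=\mathbf I$ and $\mathbf J_0=0$. Stack the $\mathbf B_i$ into $\mathbf B$, let $\mathbf J=\operatorname{Diag}(\mathbf J_i)$, and define

$$\mathbf Q=\mathbf J+\mathbf B\mathbf B^\top\succ0,\qquad \mathbf S_i=\big((\mathbf Q^{-1})_{ii}\big)^{-1}.$$

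The matrix $\mathbf S_i$ is a Schur complement, so $\mathbf S_i\preceq\mathbf Q_{ii}$.

**Definition 1.** Let $\kappa$ be the least number such that $\mathbf M\preceq\mathbf Q\preceq\kappa\mathbf M$ for some block diagonal $\mathbf M$. Let $\sigma_{i1}\ge\sigma_{i2}\ge\dots\ge1$ be the square roots of the eigenvalues of $\mathbf Q_{ii}\mathbf S_i^{-1}$. Given budgets $\tau_i>0$, put

$$\Gamma_i=\sum_{j=1}^{r_i}\sigma_{ij},\qquad T=\max\Big\{\sqrt\kappa,\ \max_{1\le i\le n}\frac{\Gamma_i}{\tau_i}\Big\}.$$

These numbers do not depend on the factorization, and the minimum defining $\kappa$ is attained by compactness.

**Lemma 1** (see C.1). *In the composite case, $\sigma_{ij}^2=1+\lambda_j(\mathbf A_i)$. In the smooth case,*

$$\sigma_{ij}^2=1+\lambda_j\big(\mathbf A_{-i}(\mathbf I+\mathbf A_i+\mathbf A_{-i})^{-1}\mathbf A_i\big)\le1+\lambda_j(\mathbf A_i).$$

The matrix in the display is a regularized parallel sum [14]. Suppose the $\mathbf L_i$ commute. If node $i$ has curvature $a$ in some eigendirection and the others together have $a'$, then

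$$\sigma^2=1+\frac{aa'}{1+a+a'}\le1+\min\{a,a'\}.\tag{2}$$

An arbitrary regularizer can have infinite curvature in every direction, so in the composite case all curvature is shared.

## 3 Motivation and Contributions

The bounds in [1] and [3–7] all grow at least like $\sqrt{L/\mu}$, even when the large curvature belongs to a single node. We ask what the correct dependence on $(\mathbf L_i,\tau_i)_{i=1}^n$ is.

**Table 1.** Rounds, with constants and $\log\frac1\varepsilon$ omitted. Here $\omega$ is the largest compression variance, $L_{\max}=\max_i\|\mathbf L_i\|$, and $\widetilde{\mathcal L}$ is the constant $\widetilde{\mathcal L}_{\max}$ of [1], recalled in C.3.

| Result | Rounds |
|---|---|
| ADIANA+ [1, Theorem 4] | $T_{\rm A}:=\omega+\sqrt{\frac L\mu}+\sqrt{\frac{\omega\widetilde{\mathcal L}}{n\mu}}+\big(\frac{\omega^2\widetilde{\mathcal L}L}{n\mu^2}\big)^{1/4}$ |
| ADIANA, as analyzed in [4] | $\omega+\big(1+\frac{\omega}{\sqrt n}\big)\sqrt{\frac{L_{\max}}\mu}$ |
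| **SPLIT+ (Theorem 2)** | $\sqrt\kappa+\max_i\Gamma_i/\tau_i$ |
| **Lower bound (Theorem 3)** | $\sqrt\kappa+\max_i\Gamma_i/\tau_i$, if $T\ge6\max_i\{1,r_i/\tau_i\}$ |

### 3.1 A faster method

SPLIT+ handles singular and non-commuting matrices, unequal budgets, a regularizer, and strong convexity of the sum only. Its bound has no additional logarithmic factors.

### 3.2 Few rounds and short messages at once

With $\tau_i=\Gamma_i/\sqrt\kappa$, the method takes $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds, and each node $i$ sends $O(\Gamma_i\log\frac1\varepsilon)$ rows in expectation. The rate $\sqrt\kappa$ *without* compression is essentially that of [11]. The new parts are the bounds $\Gamma_i$ and their attainment at no cost in rounds.

### 3.3 Lower bounds for given matrices

We prove separately that $\sqrt\kappa$ limits the number of rounds and that $\Gamma_i$ limits the traffic of node $i$. The hard instances are built from the given matrices.

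## 4 A Communication-Optimal Method Exploiting Shared Curvature

### 4.1 Dual form

By Assumption 1, $f_i$ is affine along $\ker\mathbf L_i$. Being bounded below, it is constant along $\ker\mathbf L_i$. Hence $f_i(x)=n\mu\,\phi_i(\mathbf B_ix)$ with $\phi_i$ convex and $1$-smooth. Define

$$\mathcal G_i=\{(\nabla\phi_i(y),\,y-\nabla\phi_i(y)):y\in\mathbb R^{r_i\times m}\},\qquad \mathcal G_0=\{(u,v):\mu u\in\partial R(v)\},$$

and let $\mathcal G$ be the product over the blocks. By cocoercivity of $\nabla\phi_i$ and convexity of $R$, the set $\mathcal G$ is *monotone*: $\langle u-u',v-v'\rangle\ge0$ for any two of its points.

For a center $c$, let $x(c)$ minimize $\sum_i\phi_i(\mathbf B_ix)+R(x)/\mu+\frac12\|x-c\|^2$. The optimality condition reads $x(c)=c-\mathbf B^\top u$, where $u_i=\nabla\phi_i(\mathbf B_ix(c))$ and $\mu u_0\in\partial R(x(c))$. With $v=\mathbf Bx(c)-\mathbf Ju$, we get

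$$(u,v)\in\mathcal G,\qquad v=\mathbf Bc-\mathbf Qu.\tag{3}$$

Since $\mathcal G$ is monotone and $\mathbf Q\succ0$, this system has only one solution, denoted $(u(c),v(c))$.

### 4.2 SPLIT+

The method uses two block diagonal metrics. The first is $\mathbf E=\sqrt\kappa\,\mathbf M$. For the second, simultaneous diagonalization gives invertible matrices $\mathbf W_i$ with

$$\mathbf W_i^\top\mathbf Q_{ii}\mathbf W_i=\operatorname{Diag}(\sigma_{ij}),\qquad \mathbf W_i^\top\mathbf S_i\mathbf W_i=\operatorname{Diag}(1/\sigma_{ij}).\tag{4}$$

Set $\mathbf D_i=(\mathbf W_i\mathbf W_i^\top)^{-1}$.

In each round node $i$ draws a fresh diagonal sketch $\mathbf C_i$. Its $j$th entry is $1/p_{ij}$ with probability

$$p_{ij}=\min\{1,\ \tau_i\sigma_{ij}/\Gamma_i\}$$

and zero otherwise, independently over $i$ and $j$. The server runs block $0$ itself, with $\mathbf C_0=\mathbf I$.

The server keeps an estimate $z$ of $u(c)$. Node $i$ keeps a private shift $h_i$, which describes an affine model $v_i=\mathbf E_iu_i-h_i$ of $\mathcal G_i$. It reports how far the server's estimate is from this model.

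**Algorithm 1 (SPLIT+).** Set $\gamma=1/(32T)$ and $x^0=0$, $z=0$, $h=0$. For $t=0,1,\dots$, set $c=(1-\mu_0/\mu)x^t$, perform the following round $\lceil24/\gamma\rceil$ times, and then set $x^{t+1}=c-\mathbf B^\top z$.

1. **On each block.** Compute
$$\rho_i=(\mathbf E_i+\mathbf D_i)^{-1}\big(h+\mathbf Bc-(\mathbf E+\mathbf Q)z\big)_i$$
and send the sparse message $\mathbf C_i\mathbf W_i^{-1}\rho_i$.
2. **On the server.** Form $\hat\rho_i=\mathbf W_i\mathbf C_i\mathbf W_i^{-1}\rho_i$. Solve
$$\mathbf Q\Delta=\gamma(\mathbf Q+\mathbf D)s,\qquad(\mathbf E+\mathbf D)s+(\mathbf E+\mathbf Q)\Delta=\hat\rho\tag{5}$$
for $(\Delta,s)$, and broadcast $\mathbf B^\top\Delta$ and $\mathbf B^\top s$.
3. **On each block.** Recover $\Delta_i,s_i$ from block $i$ of (5), and set
$$z_i^+=z_i+\Delta_i,\qquad\rho_i^+=s_i+\rho_i-\hat\rho_i,\qquad u_i=z_i^++\rho_i^+,\qquad v_i=\mathbf E_iu_i-h_i.$$
4. **On each block.** Find $(u_i',v_i')\in\mathcal G_i$ with $\mathbf E_iu_i'+v_i'=\mathbf E_iu_i+v_i$, and set $h_i^+=\mathbf E_iu_i'-v_i'$. Continue from $(z^+,h^+)$.

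Step 4 may be inexact. An error in $h_i^+$ of at most $\frac\gamma{16}\|h_i^+-h_i\|_{\mathbf E_i^{-1}}$, measured in the same norm, is allowed. A fixed number of local gradient steps achieves this (Lemma 5). As in ADIANA+, the broadcast has the size of two models.

**Theorem 2** (see Appendix A). *Let Assumptions 1 and 2 hold, and put*

$$\Psi=\|x^*\|^2+\frac1{n\mu}\sum_{i=1}^n\|\nabla f_i(x^*)\|^2_{\mathbf L_i^\dagger}.$$

*In Algorithm 1, node $i$ sends at most $\tau_i$ rows per round in expectation. After $t\lceil768T\rceil$ rounds,*

$$\mathbb E\|x^t-x^*\|^2\le2\,(9/16)^t\,\Psi.$$

*Thus $O(T\log\frac1\varepsilon)$ rounds give error $\varepsilon\Psi$, for $\varepsilon\le\frac12$. The same holds with any feasible pair $(\mathbf M,\kappa)$ in place of the optimal one.*

**Proof technique.** The metric $\mathbf E$ gives few rounds, while $\mathbf D$ gives low sparsification variance, and the two can be far apart. The nodes therefore take a Peaceman–Rachford step in $\mathbf E$, while the server takes a step in the spirit of projective splitting [15] in $\mathbf D$. System (5) joins the two steps so that their cross terms cancel exactly, as in the energy balance of wave digital filters [16]. The variance then involves only the diagonal blocks of $\mathbf Q$ and $\mathbf Q^{-1}$, which (4) balances. The outer loop is the proximal point method [17].

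### 4.3 Matching lower bounds

We use a span model in the tradition of [18, 19].

**Definition 2 (span method).** Each party $i\in\{0,\dots,n\}$ keeps a subspace $V_i\subseteq\mathbb R^m$, initially zero.

- A local operation of node $i$ takes any $y$ with rows in $V_i$. It adds to $V_i$ the rows of $\nabla f_i(y)$, or of $\arg\min_x\{f_i(x)+\frac12\|x-y\|_{\mathbf H}^2\}$ for any $d\times d$ matrix $\mathbf H\succ0$. The server has the second operation, with $R$.
- In a round, the nodes perform any number of local operations and send vectors from their subspaces. The server adds them to $V_0$ and performs local operations. Then $V_0$ is added to every $V_i$ for free.
- The output $x$ has rows in $V_0$.

All choices may be random and may depend on the instance. SPLIT+ is a span method. So are DCGD+, DIANA+ and ADIANA+ when they sample rows and start from zero.

**Theorem 3** (see Appendix B). *Fix $\mathbf L_1,\dots,\mathbf L_n$, $\mu$, and either the smooth or the composite case. There is $c_0>0$, depending only on these data, with the following property. For every $k$, each statement below holds for all $k$-round span methods on some instance with finite $m$, quadratic $f_i$, $\mu_0=\mu$ and $\Psi>0$.*

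*(a) If $\kappa>1$, then regardless of the message sizes,*
$$\|x-x^*\|^2\ge c_0\Psi\exp\Big(-\frac{8k}{\sqrt\kappa-1}\Big).$$

*(b) Fix a node $i$ with $\Gamma_i>3r_i$. If it sends $N$ rows in total, then regardless of what the others send,*
$$\mathbb E\|x-x^*\|^2\ge c_0\Psi\exp\Big(-\frac{264\,\mathbb EN}{\Gamma_i-3r_i}\Big).$$

*Consequently, if $T\ge6\max_i\{1,r_i/\tau_i\}$ and each node $i$ sends at most $\tau_i$ rows per round in expectation, the minimax number of rounds for error $\varepsilon\Psi$ is $\Theta(T\log\frac1\varepsilon)$ for all small $\varepsilon$, with absolute constants.*

**Proof technique.** For (a), we turn the optimality certificate of $\mathbf M$ into a chain of the kind used in [18]. For (b), we build one chain for each large $\sigma_{ij}$. A single message might advance several chains at once. To control this, we place the chains on different branches of a tree and show that each message raises a total "progress budget" by at most one.

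## 5 Improvements Over Earlier Methods

**Proposition 4** (see C.2).

*(a) In both cases, $\kappa\le4(1+L/\mu)$. Hence*
$$T=O\Big(1+\sqrt{\frac L\mu}+\max_i\frac1{\tau_i}\Big(r_i+\frac{\operatorname{tr}\mathbf L_i^{1/2}}{\sqrt{n\mu}}\Big)\Big).\tag{6}$$

*(b) In the smooth case, let the $\mathbf A_i$ commute, with eigenvalues $a_{ij}$ in a common eigenbasis. Then*
$$\kappa\le4\Big(1+\max_j\Big(\sum_ia_{ij}-\max_ia_{ij}\Big)\Big).$$

*(c) In the smooth case, suppose $\alpha>0$ and $\alpha\sum_i\|y_i\|^2\le\|\sum_iy_i\|^2\le\beta\sum_i\|y_i\|^2$ whenever $y_i\in\operatorname{Range}\mathbf L_i$. Then $\kappa\le\beta/\alpha$ and $\Gamma_i\le r_i/\sqrt\alpha$, for every $\mu$.*

**Remark 1 (ADIANA+).** For all samplings with expected sizes $\tau_i$, we have $T=O(T_{\rm A})$; see C.3. The gain can be large even in the composite case. Take $\mathbf L_i=2\mu\mathbf I+\Lambda\mathbf 1\mathbf 1^\top/d$ and $\tau_i=1$. Then $T=O(d+\sqrt{\Lambda/\mu})$, while every sampling has $T_{\rm A}\ge(d-1)\sqrt{\Lambda/(dn\mu)}$. For large $\Lambda$ and $d\ge2$, the ratio is $\Omega(\sqrt{d/n})$.

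**Remark 2 (unbounded gain).** Let $R=0$ and $\mathbf L_i=2\mu\mathbf I+\Lambda\mathbf P_i$, where the $\mathbf P_i$ project onto disjoint groups of coordinates. By (2) and Proposition 4(b), $\sigma_{ij}\le\sqrt3$ and $\kappa\le12$. Thus $T=O(1+\max_id/\tau_i)$ for every $\Lambda$. The bounds of [1] and [3–7] are at least of order $\sqrt{\Lambda/(n\mu)}$. The gain is unbounded even for fixed $n$ and $d$.

**Remark 3 (later results).** For $\mathbf L_i=L\mathbf I$ and $\omega+1=d/\tau_i$, the bound (6) recovers the rate of [4]. For a quadratic with Hessian $\mathbf H=\frac1n\sum_i\mathbf L_i\succeq\mu\mathbf I$, the method of [6] sends $\widetilde O(\operatorname{tr}\mathbf H^{1/2}/\sqrt\mu)$ numbers per node. Since $\mathbf L_i/n\preceq\mathbf H$, Lemma 1 gives $\Gamma_i\le2\operatorname{tr}\mathbf H^{1/2}/\sqrt\mu$, and our result does not require quadratic losses. Unlike ours, the method of [6] also compresses the downlink.

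## 6 Conclusions and Future Work

Under matrix smoothness, the number of rounds is governed by the best block diagonal preconditioning of $\mathbf Q$. The traffic of node $i$ is governed by the $i$th diagonal blocks of $\mathbf Q$ and $\mathbf Q^{-1}$. One method attains all these limits together. Natural next steps are downlink compression and lower bounds in bits for given matrices.

## 7 Limitations

- We use only the local matrices. The theory in [1] can also use a separately known smoothness constant of $\frac1n\sum_if_i$ that is smaller than our $L$. Remark 1 does not cover that extra information.
- SPLIT+ saves communication by computing more. It needs several local gradients per round and a linear solve at the server. As in [1], the server must know the $\mathbf L_i$, and the one-time setup is not counted. The optimal $\mathbf M$ requires a proximal step for $R$ in a matrix metric; the explicit $\mathbf M$ behind (6) requires only the usual one. We report no experiments.
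- Theorem 2 holds for every $m\ge1$. Theorem 3 concerns span methods, large $m$ and small $\varepsilon$. It leaves open the regime $T<6\max_i\{1,r_i/\tau_i\}$.

# Appendix

## A Proof of Theorem 2

### A.1 The algorithm is well defined

Suppose $(\Delta,s)$ solves (5) with $\hat\rho=0$. The second equation gives $\mathbf E(\Delta+s)=-\mathbf Q\Delta-\mathbf Ds$. Using the first,

$$0\le\|\Delta+s\|_{\mathbf E}^2=-(1+1/\gamma)\|\Delta\|_{\mathbf Q}^2-\|s\|_{\mathbf D}^2.$$

So $\Delta=s=0$, and (5) is uniquely solvable.

Once $\mathbf B^\top\Delta$ and $\mathbf B^\top s$ are known, block $i\ge1$ of (5) is a system of the same form, with $\mathbf I$ in place of $\mathbf Q$ and known right-hand sides. Node $i$ can therefore recover $\Delta_i$ and $s_i$. By summing the broadcasts it also knows $\mathbf B^\top z$, and hence $(\mathbf Qz)_i$ and $c$.

For block $0$, step 4 is the proximal step

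$$v_0'=\arg\min_y\Big\{R(y)/\mu+\tfrac12\|y-\mathbf E_0u_0-v_0\|^2_{\mathbf E_0^{-1}}\Big\}.$$

**Lemma 5.** *Let $i\ge1$ and $\chi=\max\{\|\mathbf E_i\|,\|\mathbf E_i^{-1}\|\}$. Step 4 has a unique solution, and the required accuracy is reached with $1+\lceil\frac\chi2\log\frac{8\chi}\gamma\rceil$ gradients of $f_i$.*

*Proof.* Drop the index $i$. Solutions correspond, through $y=u'+v'$, to fixed points of

$$y\mapsto(\mathbf E+\mathbf I)^{-1}\big[2(\mathbf Eu+v)-(\mathbf E-\mathbf I)(2\nabla\phi(y)-y)\big].$$

The map $y\mapsto2\nabla\phi(y)-y$ is nonexpansive. So this is a contraction with factor $\frac{\chi-1}{\chi+1}\le e^{-2/\chi}$.

Start from $y^0=u+v$. Since $y^0-y=(\mathbf I-\mathbf E)(u-u')$ and $h^+-h=2\mathbf E(u'-u)$, we have $\|y^0-y\|\le\frac{\sqrt\chi}2\|h^+-h\|_{\mathbf E^{-1}}$.

After $l$ iterations, output $\mathbf E\nabla\phi(y^l)-(y^l-\nabla\phi(y^l))$. For a difference $(\delta u,\delta v)$ of two points of $\mathcal G_i$, monotonicity gives

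$$\|\mathbf E\delta u-\delta v\|_{\mathbf E^{-1}}^2\le\chi(\|\delta u\|^2+\|\delta v\|^2)\le\chi\|\delta u+\delta v\|^2.$$

The output error is thus at most $\frac\chi2e^{-2l/\chi}\|h^+-h\|_{\mathbf E^{-1}}$. ∎

### A.2 Matrix inequalities

Taking diagonal blocks in $\mathbf Q^{-1}\preceq\mathbf M^{-1}$ and $\mathbf Q\preceq\kappa\mathbf M$, and using (4), gives

$$\mathbf M_i\preceq\mathbf S_i\preceq\mathbf D_i\preceq\mathbf Q_{ii}\preceq\kappa\mathbf M_i.$$

As $\gamma\le\kappa^{-1/2}$, both $\mathbf X=\mathbf Q$ and $\mathbf X=\mathbf D$ satisfy $\gamma\mathbf E\preceq\mathbf X\preceq\mathbf E/\gamma$. Now

$$\mathbf X^{-1/2}(\mathbf E\pm\mathbf X)\mathbf E^{-1}(\mathbf E\pm\mathbf X)\mathbf X^{-1/2}$$

has eigenvalues $\lambda\pm2+1/\lambda$ with $\lambda\in[\gamma,1/\gamma]$. Therefore

$$\gamma\|(\mathbf E-\mathbf X)y\|^2_{\mathbf E^{-1}}\le\|y\|_{\mathbf X}^2,\qquad\gamma\|(\mathbf E+\mathbf X)y\|^2_{\mathbf E^{-1}}\le4\|y\|_{\mathbf X}^2.\tag{7}$$

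Also, $(\mathbf E+\mathbf D)\mathbf D^{-1}(\mathbf E+\mathbf D)-4\mathbf E=(\mathbf E-\mathbf D)\mathbf D^{-1}(\mathbf E-\mathbf D)\succeq0$. Inverting,

$$\|(\mathbf E+\mathbf D)^{-1}y\|_{\mathbf D}^2\le\tfrac14\|y\|^2_{\mathbf E^{-1}}.\tag{8}$$

### A.3 One round

Fix $c$ and let $h(c)=\mathbf Eu(c)-v(c)$. A tilde denotes the deviation from the solution: $\tilde z=z-u(c)$, $\tilde u=u-u(c)$, $\tilde v=v-v(c)$ and $\tilde h=h-h(c)$. Define

$$\Phi=\|\tilde z\|_{\mathbf Q}^2+\frac\gamma2\|\tilde h\|^2_{\mathbf E^{-1}}.$$

**Lemma 6.** *Conditionally on $(z,h)$, an exact round satisfies $\mathbb E\Phi^+\le\Phi/(1+\gamma)$.*

*Proof.* Let $\xi=\hat\rho-\rho$, so that $\mathbb E\xi=0$ and $s=\rho^++\xi$. By (5),

$$\rho^+=\rho-(\mathbf E+\mathbf D)^{-1}(\mathbf E+\mathbf Q)\Delta.\tag{9}$$

Hence $(\mathbf E+\mathbf D)\rho^+=h+\mathbf Bc-(\mathbf E+\mathbf Q)z^+$. This rearranges to $v=\mathbf Bc-\mathbf Qz^+-\mathbf D\rho^+$. Therefore

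$$\tilde u=\tilde z^++\rho^+,\qquad\tilde v=-\mathbf Q\tilde z^+-\mathbf D\rho^+,\qquad\tilde h=\mathbf E\tilde u-\tilde v.\tag{10}$$

*The local step.* Monotonicity gives $\langle\tilde u',\tilde v'\rangle\ge0$, so

$$\|\tilde h^+\|^2_{\mathbf E^{-1}}\le\|\mathbf E\tilde u'+\tilde v'\|^2_{\mathbf E^{-1}}=\|\mathbf E\tilde u+\tilde v\|^2_{\mathbf E^{-1}}=\|\tilde h\|^2_{\mathbf E^{-1}}+4\langle\tilde u,\tilde v\rangle.\tag{11}$$

By (10),

$$\langle\tilde u,\tilde v\rangle=-\|\tilde z^+\|_{\mathbf Q}^2-\|\rho^+\|_{\mathbf D}^2-\langle\tilde z^+,(\mathbf Q+\mathbf D)\rho^+\rangle.$$

*The server step.* The first equation of (5) gives

$$\|\tilde z^+\|_{\mathbf Q}^2=\|\tilde z\|_{\mathbf Q}^2-\|\Delta\|_{\mathbf Q}^2+2\gamma\langle\tilde z^+,(\mathbf Q+\mathbf D)(\rho^++\xi)\rangle.$$

Add $\gamma/2$ times (11). The cross terms containing $\rho^+$ cancel, leaving

$$\Phi^+\le\Phi-2\gamma\|\tilde z^+\|_{\mathbf Q}^2-2\gamma\|\rho^+\|_{\mathbf D}^2-\|\Delta\|_{\mathbf Q}^2+2\gamma\langle\tilde z+\Delta,(\mathbf Q+\mathbf D)\xi\rangle.\tag{12}$$

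*The noise.* The term $\langle\tilde z,(\mathbf Q+\mathbf D)\xi\rangle$ has mean zero. Put $\mathbf G=\mathbf Q+2\mathbf D+\mathbf D\mathbf Q^{-1}\mathbf D$. Young's inequality gives

$$2\gamma\langle\Delta,(\mathbf Q+\mathbf D)\xi\rangle\le\tfrac12\|\Delta\|_{\mathbf Q}^2+2\gamma^2\|\xi\|_{\mathbf G}^2.$$

Since $\mathbf D_i\mathbf W_i=\mathbf W_i^{-\top}$, (4) yields $\mathbf W_i^\top\mathbf G_{ii}\mathbf W_i=\operatorname{Diag}(2+2\sigma_{ij})$. The sketch entries are independent, and $(1/p_{ij}-1)\sigma_{ij}\le\Gamma_i/\tau_i\le T$. Thus

$$\mathbb E\|\xi\|_{\mathbf G}^2=\sum_{i\ge1}\sum_j\Big(\frac1{p_{ij}}-1\Big)(2+2\sigma_{ij})\,\|(\mathbf W_i^{-1}\rho_i)_j\|^2\le4T\|\rho\|_{\mathbf D}^2.$$

So $2\gamma^2\mathbb E\|\xi\|_{\mathbf G}^2\le\frac\gamma4\|\rho\|_{\mathbf D}^2$. By (9), (8) and (7), for every outcome of the sketches,

$$\frac\gamma4\|\rho\|_{\mathbf D}^2\le\frac\gamma2\|\rho^+\|_{\mathbf D}^2+\frac12\|\Delta\|_{\mathbf Q}^2.$$

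Substituting into (12),

$$\mathbb E\Phi^+\le\Phi-\gamma\,\mathbb E\Big[2\|\tilde z^+\|_{\mathbf Q}^2+\tfrac32\|\rho^+\|_{\mathbf D}^2\Big].\tag{13}$$

*Contraction.* By (11), (10) and (7),

$$\frac\gamma2\|\tilde h^+\|^2_{\mathbf E^{-1}}\le\frac\gamma2\|(\mathbf E-\mathbf Q)\tilde z^++(\mathbf E-\mathbf D)\rho^+\|^2_{\mathbf E^{-1}}\le\|\tilde z^+\|_{\mathbf Q}^2+\|\rho^+\|_{\mathbf D}^2.$$

The bracket in (13) is therefore at least $\Phi^+$. ∎

An inexact step 4 raises $\sqrt{\Phi^+}$ by at most $\frac\gamma{16}(\sqrt{\Phi^+}+\sqrt\Phi)$. Since $(1+\gamma)^{-1/2}\le1-\gamma/4$, each round multiplies $(\mathbb E\Phi)^{1/2}$ by at most $1-\gamma/8$. So $\lceil24/\gamma\rceil$ rounds multiply it by at most $e^{-3}<1/20$.

### A.4 The outer loop

From $\mathbf B\mathbf B^\top\preceq\mathbf Q$ we get $\|\mathbf B^\top y\|\le\|y\|_{\mathbf Q}$ and $\|\mathbf By\|_{\mathbf Q^{-1}}\le\|y\|$. If the center changes by $\delta c$, then $\mathbf Q\delta u+\delta v=\mathbf B\delta c$ and $\langle\delta u,\delta v\rangle\ge0$. Hence

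$$\|\delta u\|_{\mathbf Q}^2+\|\delta v\|^2_{\mathbf Q^{-1}}\le\|\delta c\|^2,\qquad\|\delta u\|_{\mathbf Q}^2+\frac\gamma2\|\mathbf E\delta u-\delta v\|^2_{\mathbf E^{-1}}\le\frac32\|\delta c\|^2.\tag{14}$$

Let $\theta=1-\mu_0/\mu$. The point $x(\theta y)$ minimizes $F+\frac{\mu-\mu_0}2\|\cdot-y\|^2$. So $x(\theta x^*)=x^*$, and strong convexity gives

$$\|x(\theta y)-x^*\|\le\frac{\mu-\mu_0}{2\mu-\mu_0}\|y-x^*\|\le\frac12\|y-x^*\|.$$

Let $a_t^2=\mathbb E\|x^t-x^*\|^2$. Let $b_t^2$ be $\mathbb E\Phi$ at the start of stage $t$, with center $\theta x^t$. By A.3, (14) and Minkowski's inequality,

$$a_{t+1}\le\frac{a_t}2+\frac{b_t}{20},\qquad b_{t+1}\le\frac{b_t}{20}+2(a_t+a_{t+1})\le3a_t+\frac{3b_t}{20}.$$

Therefore $a_{t+1}+b_{t+1}/12\le\frac34(a_t+b_t/12)$.

It remains to bound the initial values. Since $\nabla f_i(x^*)=n\mu\mathbf B_i^\top u_i(\theta x^*)$ and $\mathbf B_i$ has full row rank,

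$$\|u(\theta x^*)\|_{\mathbf Q}^2=\frac1{n\mu}\sum_i\|\nabla f_i(x^*)\|^2_{\mathbf L_i^\dagger}+(1-\theta)^2\|x^*\|^2\le\Psi.\tag{15}$$

By (14), $\|u(0)\|_{\mathbf Q}\le2\sqrt\Psi$. As $h(0)=(\mathbf E+\mathbf Q)u(0)$, (7) gives $b_0\le2\sqrt{3\Psi}$. Also $a_0\le\sqrt\Psi$, so $(a_0+b_0/12)^2\le2\Psi$. Finally, $\sum_jp_{ij}\le\tau_i$. ∎

## B Lower Bounds: Proof of Theorem 3

Letters for vectors and indices are reused in this appendix.

### B.1 A family of instances

We first let the rows lie in $\ell_2$, and truncate in B.4. Let $\Pi_i$ be an orthogonal projection on the matrices of block $i$, and let $\Pi=\bigoplus_i\Pi_i$. Choose $u\in\operatorname{Range}\Pi$ and put $o=-\Pi\mathbf Qu$. Take $\mu_0=\mu$ and

$$f_i(x)=\frac{n\mu}2\|\Pi_i(\mathbf B_ix-o_i)\|^2.$$

In the composite case, let $R$ be the indicator of $\{x:\Pi_0(x-o_0)=0\}$. Assumptions 1 and 2 hold, and

$$\mathcal G=\{(u',v'):u'\in\operatorname{Range}\Pi,\ \Pi(v'-o)=0\}.$$

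So $(u,-\mathbf Qu)$ solves (3) with $c=0$. Hence $x^*=-\mathbf B^\top u$, and $\Psi=\|u\|_{\mathbf Q}^2$ by (15).

Call a subspace $V$ *closed for party $i$* if it contains the rows of $o_i$, and $\Pi_i$ preserves the matrices with rows in $V$. Local operations cannot leave such a subspace. Indeed, $\Pi_i$ is self-adjoint, so it also preserves the matrices with rows in $V^\perp$. The local function and its proximal objectives then split into a $V$-part and a $V^\perp$-part, and the latter is minimized at zero.

### B.2 Rounds

The next lemma is a block version of the classical optimality condition for diagonal scaling [20].

**Lemma 7.** *There are matrices $\eta,\zeta$ of equal size, supported on disjoint sets of columns, such that*

$$\mathbf Q\zeta=\kappa\mathbf M\zeta,\qquad\mathbf Q\eta=\mathbf M\eta,\qquad\|\zeta\|_{\mathbf M}=\|\eta\|_{\mathbf M}=1,\qquad\zeta_i\zeta_i^\top=\eta_i\eta_i^\top\ \text{ for all }i.$$

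*Proof.* Both $\kappa\mathbf M-\mathbf Q$ and $\mathbf Q-\mathbf M$ are singular, since otherwise $\kappa$ could be reduced. For each of the two kernels, consider the block diagonal parts of all $\mathbf X\succeq0$ with range in that kernel and $\operatorname{tr}(\mathbf M\mathbf X)=1$. This gives two nonempty compact convex sets.

Suppose they are disjoint. Separate them, and subtract a multiple of $\mathbf M$ from the separating matrix. We obtain a symmetric block diagonal $\mathbf Z$ that is positive definite on the first kernel and negative definite on the second. For small $\delta>0$,

$$\mathbf M+\delta\mathbf Z\prec\mathbf Q\prec\kappa(\mathbf M+\delta\mathbf Z),$$

which contradicts the minimality of $\kappa$.

So some $\mathbf X$ from the first family and $\mathbf Y$ from the second have equal diagonal blocks. Take $\zeta=[\mathbf X^{1/2},0]$ and $\eta=[0,\mathbf Y^{1/2}]$. ∎

Put $a=\eta+\zeta$ and $b=\eta-\zeta$. Then $a_ib_i^\top=0$, $a_ia_i^\top=b_ib_i^\top$, and

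$$\mathbf Qa=\mathbf M\Big(\frac{\kappa+1}2a-\frac{\kappa-1}2b\Big),\qquad\mathbf Qb=\mathbf M\Big(\frac{\kappa+1}2b-\frac{\kappa-1}2a\Big).$$

Divide the columns into layers of *depth* $s=0,1,\dots$. Let $a^s,b^s$ be copies of $a,b$ in layer $s$, and set $g^s=b^s+a^{s+1}$ and $g^{-1}=0$. Let $\Pi_i$ project each row onto the closed span of the rows of $g_i^0,g_i^1,\dots$.

The row spaces of the $g_i^s$ are mutually orthogonal. They are also orthogonal to the rows of $a_i^0$ and of every $b_i^s-a_i^{s+1}$. Thus $\Pi b^s=g^s/2$ and $\Pi a^s=g^{s-1}/2$. Since $\Pi$ commutes with $\mathbf M$,

$$\Pi\mathbf Qg^s=\mathbf M\Big(\frac{\kappa+1}2g^s-\frac{\kappa-1}4(g^{s-1}+g^{s+1})\Big).$$

Take $u=\sum_{s\ge0}q^sg^s$ with $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Because $q+1/q=2\frac{\kappa+1}{\kappa-1}$, the matrix $o$ is a multiple of $\mathbf Mg^0$. It has depth at most $1$.

Layer $s\ge1$ of $x^*$ equals $-q^{s-1}\mathbf B^\top((1+q)\eta+(1-q)\zeta)$. This is nonzero. Otherwise $\mathbf B^\top\eta=\mathbf B^\top\zeta=0$, and then

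$$\kappa=\|\zeta\|_{\mathbf Q}^2=\|\zeta\|_{\mathbf J}^2=\|\eta\|_{\mathbf J}^2=\|\eta\|_{\mathbf Q}^2=1.$$

For $s\ge1$, the vectors of depth at most $s$ and their projections span a subspace that is closed for party $i$ and has depth at most $s+1$. A round has two phases of local operations. So after $k$ rounds the output has depth at most $2k+1$. Its squared error is at least a positive constant times $q^{4k}$. Since $\log(1/q)\le2/(\sqrt\kappa-1)$, part (a) follows.

### B.3 The traffic of one node

We need a known bound on nilpotent matrices [21], and include its proof.

**Lemma 8.** *A strictly upper triangular matrix $\mathbf X$ satisfies $\|\mathbf X^t\|^2\le\|\mathbf X\|_F^{2t}/t!$.*

*Proof.* Let $\alpha_b$ be the squared norm of row $b$. For a unit vector $y$, put $e_t(a)=\sum_{b\ge a}(\mathbf X^ty)_b^2$. By Cauchy–Schwarz, $e_t(a)\le\sum_{b\ge a}\alpha_be_{t-1}(b+1)$. Iterating,

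$$e_t(1)\le\sum_{b_1<\dots<b_t}\alpha_{b_1}\cdots\alpha_{b_t}\le\frac{(\sum_b\alpha_b)^t}{t!}.\qquad∎$$

**Directions.** Fix the node $i$. Let $\sigma_1,\dots,\sigma_r$ be those $\sigma_{ij}$ that are at least $3$, and let $w_j$ be the corresponding columns of $\mathbf W_i$. Then $\Gamma':=\sum_{j\le r}\sigma_j\ge\Gamma_i-3r_i>0$. With $-i$ denoting all other blocks, define

$$q_j=\sqrt{\frac{\sigma_j-1}{\sigma_j+1}},\qquad\beta_j=\frac{2q_j}{1+q_j^2}=\sqrt{1-\sigma_j^{-2}},\qquad\bar w_j=-\beta_j^{-1}\mathbf Q_{-i,-i}^{-1}\mathbf Q_{-i,i}w_j.$$

By (4), $\mathbf S_iw_j=\sigma_j^{-2}\mathbf Q_{ii}w_j$. The Schur complement formula then gives

$$\mathbf Q_{i,-i}\bar w_j=-\beta_j\mathbf Q_{ii}w_j,\qquad\mathbf Q_{-i,i}w_j=-\beta_j\mathbf Q_{-i,-i}\bar w_j.\tag{16}$$

In particular, $w_j^\top\mathbf Q_{i,-i}\bar w_j=-\beta_j\sigma_j$ and $\bar w_j^\top\mathbf Q_{-i,-i}\bar w_j=\sigma_j$.

**The instance.** Let $\mathcal W$ be the set of finite words over $\{1,\dots,r\}$. Rows lie in $\mathbb R^{r+1}\otimes\ell_2(\mathcal W)$, with basis $e_{l,\nu}=e_l\otimes e_\nu$ for $0\le l\le r$ and $\nu\in\mathcal W$. The depth of $e_{l,\nu}$ is the length of $\nu$. With $1\le j\le r$ and $\nu\in\mathcal W$:

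- $\Pi_i$ projects onto the closed span of the matrices $w_j(e_{0,\nu}+e_{j,\nu})^\top$.
- Every other $\Pi_l$ applies to each row the projection $P$ onto the closed span of the vectors $e_{j,\nu}+e_{0,j\nu}$.

Write $j^s$ for the letter $j$ repeated $s$ times, and put

$$y_j=\sum_{s\ge0}q_j^{2s}(e_{0,j^s}+e_{j,j^s}),\qquad\bar y_j=\sum_{s\ge0}q_j^{2s+1}(e_{j,j^s}+e_{0,j^{s+1}}).$$

Take $u_i=\sum_jw_jy_j^\top$ and $u_{-i}=\sum_j\bar w_j\bar y_j^\top$, so that $u\in\operatorname{Range}\Pi$. By (16),

$$(\mathbf Qu)_i=\sum_j\mathbf Q_{ii}w_j(y_j-\beta_j\bar y_j)^\top,\qquad(\mathbf Qu)_{-i}=\sum_j\mathbf Q_{-i,-i}\bar w_j(\bar y_j-\beta_jy_j)^\top.$$

The identity $2q_j=\beta_j(1+q_j^2)$ has two consequences. First, $\bar y_j-\beta_jy_j$ is orthogonal to every $e_{l,\nu}+e_{0,l\nu}$, so $o_{-i}=0$. Second, $y_j-\beta_j\bar y_j$ is orthogonal to $e_{0,\nu}+e_{j,\nu}$ for every nonempty $\nu$. Since $w_l^\top\mathbf Q_{ii}w_j=0$ for $l\ne j$, it follows that $o_i$ has depth $0$.

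For $j\ge1$, the columns $(j,\nu)$ of $x^*$ form the matrix $-\zeta_j\psi_j^\top$, where

$$\zeta_j=\mathbf B_i^\top w_j+q_j\mathbf B_{-i}^\top\bar w_j,\qquad\psi_j=\sum_{s\ge0}q_j^{2s}e_{j^s}.$$

Here $\zeta_j\ne0$, because $\langle\zeta_j,\mathbf B_{-i}^\top\bar w_j\rangle\le(q_j-\beta_j)\sigma_j<0$.

**What $N$ rows can reveal.** Define $Z_je_\nu=e_{j\nu}$. These are isometries of $\ell_2(\mathcal W)$ with orthogonal ranges. We construct subspaces $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$, with $\mathcal K_0=\operatorname{span}\{e_\emptyset\}$, such that:

1. $\dim\mathcal K_{N+1}\le\dim\mathcal K_N+1$, and $Z_j^*\mathcal K_{N+1}\subseteq\mathcal K_N$ for all $j$;
2. as long as node $i$ has sent at most $N$ rows, every $V_l$ lies in $\mathbb R^{r+1}\otimes\mathcal K_N$.

The space $\mathbb R^{r+1}\otimes\mathcal K_N$ is closed for node $i$, because $\Pi_i$ acts as the identity on the factor $\ell_2(\mathcal W)$. The span of the rows sent by node $i$ and their images under $P$ is closed for all other parties, so it contains their subspaces. It therefore suffices to keep $Py$ in the space whenever node $i$ sends a row $y$.

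Write $y=\sum_{l=0}^re_l\otimes k_l$ with $k_l\in\mathcal K_N$, and put $k_j'=k_j+Z_j^*k_0\in\mathcal K_N$. Then

$$2Py=\sum_{j=1}^re_j\otimes k_j'+e_0\otimes\sum_{j=1}^rZ_jk_j'.$$

Adjoin the single vector $\sum_jZ_jk_j'$ to obtain $\mathcal K_{N+1}$. Its image under $Z_j^*$ is $k_j'$, so both properties persist.

**The error.** Let $\mathbf X_j$ be the restriction of $Z_j^*$ to $\mathcal K_N$. By property 1, it is strictly upper triangular in the Gram–Schmidt basis of this chain of subspaces. Since $\sum_j\|Z_j^*y\|^2\le\|y\|^2$ and $Z_j^*e_\emptyset=0$,

$$\sum_j\|\mathbf X_j\|_F^2\le\dim\mathcal K_N-1\le N.$$

So some $j$ has $\|\mathbf X_j\|_F^2\le N\sigma_j/\Gamma'$. Put $t=\lfloor44\|\mathbf X_j\|_F^2\rfloor+1$. By Lemma 8, $t!\ge(t/e)^t$ and $q_j^2\ge\frac12$, we have

$$\|\mathbf X_j^t\|\le4^{-t}\le\tfrac12q_j^{2t}.$$

Let $\psi$ be the projection of $\psi_j$ onto $\mathcal K_N$. We have $Z_j^*\psi_j=q_j^2\psi_j$, $\|\psi_j\|\ge1$ and $\log(1/q_j^2)\le3/\sigma_j$. Therefore

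$$\|\psi_j-\psi\|\ge\|(Z_j^*)^t(\psi_j-\psi)\|\ge\big(q_j^{2t}-\|\mathbf X_j^t\|\big)\|\psi_j\|\ge\tfrac14e^{-132N/\Gamma'}.$$

By property 2, the columns $(j,\nu)$ of the output form a matrix with rows in $\mathcal K_N$. Hence

$$\|x-x^*\|^2\ge\tfrac1{16}\min_j\|\zeta_j\|^2\,e^{-264N/\Gamma'}.$$

Jensen's inequality gives part (b).

### B.4 Finite instances and conclusion

In both constructions, $k$ rounds reach depth at most $2k+1$; in B.3 the depth grows by at most one per round. The part of $x^*$ beyond this depth has some norm $\delta_k>0$. So $\|x-x^*\|\ge\delta_k$ for every possible output.

Each $\Pi_i$ is an orthogonal sum of projections that involve at most two consecutive depths. For $\ell>2k+2$, keep $o$, the columns of depth at most $\ell$, and the summands supported on those columns. This is an instance with finite $m$. Its projections agree with the original ones at depths below $\ell$, so the restrictions on the output proved above still hold.

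Its dual solution $u^\ell$ is the $\mathbf Q$-orthogonal projection of $u$ onto the smaller range. Thus $\|u^\ell\|_{\mathbf Q}\le\|u\|_{\mathbf Q}$ and $u^\ell\to u$. Choose $\ell$ so that the minimizer moves by at most $\delta_k/2$. Then every output keeps at least half its distance to the minimizer, and $\Psi$ does not increase. This proves (a) and (b) for finite $m$.

Now assume $T\ge6\max_i\{1,r_i/\tau_i\}$. If $T=\sqrt\kappa$, the exponent in (a) is at most $10k/T$ in absolute value. Otherwise $T=\Gamma_i/\tau_i$ for some $i$, and $\Gamma_i-3r_i\ge\Gamma_i/2$. As $\mathbb EN\le\tau_ik$, the exponent in (b) is at most $528k/T$ in absolute value. In either case, error $\varepsilon\Psi$ requires

$$k\ge\frac T{528}\log\frac{c_0}\varepsilon.$$

Theorem 2 gives the matching upper bound. ∎

## C Improvements Over Earlier Methods

### C.1 Proof of Lemma 1

We have $\|u_i\|_{\mathbf S_i}^2=\min_{u_{-i}}\|u\|_{\mathbf Q}^2\ge\|u_i\|^2$. In the composite case, equality holds: take $u_0=-\mathbf B_i^\top u_i$ and the remaining blocks zero. Since $\mathbf Q_{ii}=\mathbf I+\mathbf B_i\mathbf B_i^\top$, this gives the composite formula and, by the Courant–Fischer theorem, the inequality.

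In the smooth case put $\mathbf A=\mathbf A_i+\mathbf A_{-i}$. The Woodbury identity gives $\mathbf S_i^{-1}=\mathbf I-\mathbf B_i(\mathbf I+\mathbf A)^{-1}\mathbf B_i^\top$. Hence

$$\mathbf Q_{ii}\mathbf S_i^{-1}=\mathbf I+\mathbf B_i\mathbf A_{-i}(\mathbf I+\mathbf A)^{-1}\mathbf B_i^\top.$$

The last term has the same nonzero eigenvalues as $\mathbf A_{-i}(\mathbf I+\mathbf A)^{-1}\mathbf A_i$. ∎

### C.2 Proof of Proposition 4

(a) Let $\ell=1+L/\mu$. In the smooth case, $\mathbf I\preceq\mathbf Q\preceq\ell\mathbf I$.

In the composite case write $u=(u_0,u_+)$ and $w=\sum_{i\ge1}\mathbf B_i^\top u_i$. Then $\|w\|^2\le(\ell-1)\|u_+\|^2$ and $\|u\|_{\mathbf Q}^2=\|u_+\|^2+\|u_0+w\|^2$. By Cauchy–Schwarz, $\|u_0\|\le\|u_0+w\|+\|w\|\le\sqrt\ell\,\|u\|_{\mathbf Q}$. Therefore

$$\frac{\|u_0\|^2}{2\ell}+\frac{\|u_+\|^2}2\le\|u_+\|^2+\|u_0+w\|^2\le2\|u_0\|^2+2\ell\|u_+\|^2.\tag{17}$$

So $\mathbf M=\frac12\operatorname{Diag}(\mathbf I/\ell,\mathbf I)$ shows that $\kappa\le4\ell$. Lemma 1 then gives (6).

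(b) In the common eigenbasis, $\mathbf Q$ is a direct sum over $j$ of the forms $\sum_iu_i^2+(\sum_i\sqrt{a_{ij}}\,u_i)^2$. Suppose node $1$ has the largest $a_{ij}$. Apply (17) with $\sqrt{a_{1j}}\,u_1$ in the role of $u_0$ and $\ell=1+\sum_{i\ne1}a_{ij}$. Then add $u_1^2$ to all three expressions.

(c) Necessarily $\alpha\le1\le\beta$. So $\alpha\operatorname{Diag}(\mathbf Q_{ii})\preceq\mathbf Q\preceq\beta\operatorname{Diag}(\mathbf Q_{ii})$. This gives $\kappa\le\beta/\alpha$ and $\mathbf S_i\succeq\alpha\mathbf Q_{ii}$. ∎

### C.3 Proof of Remark 1

In [1], $\mu_0=0$, so $L\ge\mu$. Node $i$ samples coordinate $j$ with probability $p_{ij}$, where $\sum_jp_{ij}=\tau_i$. The constants are

$$\omega=\max_{i,j}\Big(\frac1{p_{ij}}-1\Big),\qquad\widetilde{\mathcal L}=\max_i\lambda_{\max}(\widetilde{\mathbf P}_i\circ\mathbf L_i),$$

where $\widetilde{\mathbf P}_i$ is the covariance matrix of the sketch entries. Schur's inequality for Hadamard products gives $\widetilde{\mathcal L}\le\omega L_{\max}\le\omega nL$. So $nL\le\widetilde{\mathcal L}$ implies $\omega\ge1$, and the two cases of [1, Theorem 4] combine into $T_{\rm A}$ up to constants.

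Looking at diagonal entries, $(1/p_{ij}-1)(\mathbf L_i)_{jj}\le\widetilde{\mathcal L}$ and $(\mathbf L_i)_{jj}\le nL$. Therefore

$$\operatorname{tr}\mathbf L_i^{1/2}\le\sum_j\sqrt{(\mathbf L_i)_{jj}}\le\tau_i\max_j\frac{\sqrt{(\mathbf L_i)_{jj}}}{p_{ij}}\le\tau_i\Big(\sqrt{nL}+\sqrt{\omega\widetilde{\mathcal L}}\Big).$$

Also $r_i/\tau_i\le d/\tau_i\le1+\omega$. Substituting into (6) gives $T=O(T_{\rm A})$.

In the example, some $p_{ij}\le1/d$. Hence $\omega\ge d-1$ and $\widetilde{\mathcal L}\ge(d-1)\Lambda/d$, and the third term of $T_{\rm A}$ gives the stated bound. ∎
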